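# Commitment and Oblivious Transfer in the Bounded Storage Model with Insertions and Deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Protocols in the bounded storage model need the parties to agree on the position of every bit of a long public string. We remove this requirement: an adversary may flip, delete and insert constant fractions of the bits in Bob's copy. Assuming that Bob's memory is bounded and Alice's is not, we show that commitment and oblivious transfer are possible when Bob's storage rate is below a covering rate $R$. Above $R$ they are impossible for a worst-case source. For a source of min-entropy rate $\alpha$ and a fraction $\delta\le 1/2$ of deletions, $R=\max\{0,\alpha-h(\delta)\}$. The protocols run in polynomial time, and Bob records about $\sqrt n$ of the $n$ bits, at positions chosen in advance. For a uniform public string Alice does the same. For other sources she needs the whole string in order to compute a state of that size.

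## I. Introduction

In a *commitment scheme*, Alice fixes a value and discloses it later. Bob should learn nothing before the disclosure, and Alice should be unable to change the value. In *oblivious transfer* (OT), Bob obtains one of two strings held by Alice. She should not learn which one, and he should learn nothing about the other. OT suffices for general two-party computation [1].

Noiseless communication alone gives neither primitive with unconditional security. Both become possible if the memory of a cheating party is limited.

### A. The Bounded Storage Model

In Maurer's bounded storage model [2], a random string of $n$ bits is broadcast, and the adversary can retain only $\gamma n$ bits about it. Cachin, Crépeau and Marcil [3] obtained OT in this model, and Ding et al. [4] did so in a constant number of rounds. Their honest parties store about $\sqrt n$ bits, which is already necessary for key agreement [5]. Later schemes reduce the number of rounds or, using many transmissions, widen the memory gap [6], [7]. They assume perfect reception.

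Ding [8] studied key expansion when the two copies of the string are only close in Hamming distance. The closest work to ours is by Dowsley, Lacerda and Nascimento [9], who constructed commitment and OT in that setting. With a fraction $\delta$ of flipped bits, their best commitment protocols require $h(\delta)<\alpha-\gamma$. Their best OT protocol requires $h(2\delta)<\alpha-\gamma$.

These protocols compare bits that have the same index. But a receiver that misses just the first bit of a uniform broadcast holds a string at Hamming distance about $n/2$ from the original. We therefore ask what remains possible when the receiver loses synchronization. To our knowledge this has not been studied. Fuzzy extractors for edit distance [10] do not answer the question, since they work on the whole string, which an honest Bob cannot store.

### B. Our contribution

Fix $0<\alpha\le1$ and $\boldsymbol\delta=(\delta_{\rm f},\delta_{\rm d},\delta_{\rm i})\in[0,1]^3$. For $x\in\{0,1\}^n$, write $x\to y$ if $y$ results from at most $\delta_{\rm f}n$ flips, then at most $\delta_{\rm d}n$ deletions, then at most $\delta_{\rm i}n$ insertions. A set $\mathcal Y$ *covers* $x$ if $x\to y$ for some $y\in\mathcal Y$. Let $\Gamma_n$ be the least size of a set that covers at least $2^{\alpha n-1}$ strings, and put
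$$R=\liminf_{n\to\infty}\tfrac1n\log\Gamma_n .$$

**Theorem 1.** *Let $0\le\gamma<R$, let $n$ be large, and let $\log^2n\le\ell\le n^{1/10}$. There are a string commitment protocol with one message per phase and a constant-round OT protocol for $\ell$-bit strings with the following properties.*

1. *For every source of min-entropy at least $\alpha n$, they have error $2^{-\Omega(\ell)}$ against an unbounded Alice and against a Bob who stores $\gamma n$ bits.*
2. *The honest parties run in time $\mathrm{poly}(n)$. They retain and exchange $\sqrt n\,\ell^3\,\mathrm{polylog}(n)$ bits.*
3. *Honest Bob only records bits at positions chosen in advance. If $\alpha=1$, so does honest Alice. If $\alpha<1$, she needs all of $x$ at her disposal during the transmission phase.*

**Theorem 2.** *If $\gamma>R$, then for infinitely many $n$ there is a source of min-entropy at least $\alpha n$ on which every commitment protocol and every OT protocol has error at least $1/16$ against these adversaries.*

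**Theorem 3.** *If $\delta_{\rm f},\delta_{\rm d}\le1/2$, then*
$$R\ge\alpha-h(\delta_{\rm f})-h(\delta_{\rm d})-(1+\delta_{\rm i})\,h\!\left(\tfrac{\delta_{\rm i}}{1+\delta_{\rm i}}\right).$$
*For a fraction $\delta\le1/2$ of deletions alone, or of flips alone, $R=\max\{0,\alpha-h(\delta)\}$.*

Thus deletions have the same threshold as flips, and the honest storage remains near $\sqrt n$.

In our protocols, Alice sends hashes of short blocks of $x$ and Bob searches for those blocks in the segments he recorded. There are two obstacles.

The first is that blocks must be decoded one at a time, while both the errors and a cheater's knowledge may be spread unevenly over them. We give each hash a random length, so that only averages matter.

The second is that Bob does not know which blocks he ought to find. A dishonest Alice can prepare a few hashes that each match in many places. Bob then sees the usual number of matches, but they all lie in a small set known to her. We remove such multiplicities by using the fact that edits preserve order. The tool is a filter that makes polylogarithmically many non-adaptive queries (Lemma 7).

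### C. Overview

Sections II and III give the tools and the security model. Section IV emulates an erasure channel. Sections V and VI derive commitment and OT from it, proving Theorem 1. Section VII proves Theorems 2 and 3.

## II. Preliminaries

Logarithms are binary, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. The min-entropy of $X$ is $H_\infty(X)=-\log\max_x\Pr[X=x]$. Closeness refers to statistical distance.

*Negligible* means $2^{-\Omega(\ell)}$, which absorbs factors polynomial in $n$. Implicit constants depend on $\alpha,\gamma,\boldsymbol\delta$. We ignore rounding, which affects only lower-order terms.

We use the Chernoff, Hoeffding and Azuma inequalities, and the following facts.

**Leftover hashing [10].** Let $H_\infty(X)\ge a$, let $Y$ take at most $2^b$ values, and let $\psi$ be an independently chosen universal hash function with $m$ output bits. Then $(\psi,Y,\psi(X))$ is $2^{-(a-b-m)/2}$-close to $(\psi,Y,U)$, where $U$ is uniform and independent.

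**Harper's theorem [11].** If $\mathcal U\subseteq\{0,1\}^n$ is at least as large as a Hamming ball of radius $r$, then its Hamming neighbourhood of radius $t$ is at least as large as a ball of radius $r+t$.

**Supersequences [12].** Every binary string of length $n-t$ is a subsequence of exactly $\sum_{i\le t}\binom ni$ strings of length $n$.

**Reed–Solomon codes.** Any $t$ values of a random polynomial of degree less than $t$ are uniform and independent. Such a polynomial can be recovered efficiently from at least $t+2e$ values of which at most $e$ are wrong.

## III. Security Model

### A. Bounded Storage Model

We use the model of [9] with a larger class of errors.

**Transmission phase.** Alice receives a sample $x$ of a source $X$ on $\{0,1\}^n$ with $H_\infty(X)\ge\alpha n$. The adversary sees $x$, but not the honest parties' coins, and chooses Bob's string $\tilde x$ subject to $x\to\tilde x$. It does so even when both parties are honest.

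A dishonest Alice keeps both strings. A dishonest Bob keeps any $\gamma n$-bit function of both strings, and afterwards has unlimited memory. All later communication is noiseless. In security proofs we fix the adversary's coins.

A protocol has *error* $\xi$ if it meets the relevant conditions below.

### B. Secure Commitment

- **Correctness.** An honest opening is accepted with probability at least $1-\xi$.
- **Hiding.** Bob's views of the commit phase for any two values are $\xi$-close.
- **Binding.** For every strategy of Alice in the commit phase there is a value $v^*$, determined by her view of that phase, with the following property. Under every opening strategy, Bob accepts a value other than $v^*$ with probability at most $\xi$.

### C. Secure Oblivious Transfer

Alice holds $s_0,s_1$ and Bob holds a bit $c$.

- **Correctness.** In an honest execution Bob outputs $s_c$ with probability at least $1-\xi$.
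- **Security for Bob.** Alice's views for $c=0$ and $c=1$ are $\xi$-close.
- **Security for Alice.** For every strategy of Bob there is a simulator, not necessarily efficient, that chooses a bit $I$, receives $s_I$, and outputs a view $\xi$-close to his real view, for all $s_0,s_1$.

## IV. Emulating an Erasure Channel

We build a protocol in which Alice inputs $k$ keys. A dishonest Bob learns at most $gk$ of them. An honest Bob learns a few, with indices so well spread that none has probability above $1/(dk)$. The later sections need only $g<d$.

Assume $\gamma<R$ and set
$$\varepsilon=\frac{R-\gamma}{20},\qquad g=1-\alpha+\gamma+7\varepsilon,\qquad d=1-\alpha+R-12\varepsilon=g+\varepsilon,$$
$$\zeta=\varepsilon^2/8,\qquad \mu=4/\varepsilon^2,\qquad \Delta=4\mu/\varepsilon^2 .$$
Let $k$ be the power of two in $[\sqrt n,2\sqrt n)$, and let
$$L=\zeta^{-2}\log n,\quad N=n/L,\quad W=L+L/\varepsilon,\quad \lambda=3\ell^2,\quad K=4\lambda/\varepsilon,\quad Q=kK .$$

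Cut $x$ into *blocks* $x_1,\dots,x_N$ of $L$ bits. Pad $\tilde x$ with zeros. For $0\le i<2N$, the *window* $w_i$ consists of the $W$ bits that follow its first $iL$ bits. Let $\Omega=[N]\times[(1-\varepsilon)L]$.

### A. Candidate Lists

The first lemma says that an average block can be described by about $(\alpha-R)L$ bits, given the right window. It rests on the standard analysis of greedy set cover.

**Lemma 4.** *For $w\in\{0,1\}^W$ there are lists $\mathcal L_1(w)\subseteq\dots\subseteq\mathcal L_L(w)\subseteq\{0,1\}^L$, computable in time $\mathrm{poly}(n)$, with $|\mathcal L_r(w)|\le2^r$ and the following property. Except with negligible probability over $x$, whenever $x\to\tilde x$ there is a non-decreasing map $\omega$ such that $x_b\in\mathcal L_r(w_{\omega(b)})$ for at least a fraction $1-\alpha+R-4\varepsilon$ of the pairs $(b,r)\in\Omega$.*

*Proof.* We first note that
$$\mathcal Y\text{ covers at least }2^{\alpha n-o(n)}\text{ strings}\ \Longrightarrow\ |\mathcal Y|\ge2^{Rn-o(n)}.\tag{1}$$
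By Harper's theorem, at least $2^{\alpha n-1}$ strings lie within Hamming distance $t=o(n)$ of the covered ones. Changing $t$ bits of the input to a fixed sequence of edits changes at most $t$ bits of the output. So the radius-$t$ neighbourhood of $\mathcal Y$ covers all these strings, and $\Gamma_n\le2^{o(n)}|\mathcal Y|$.

**Levels.** Let $L_0=\lceil\log\log n\rceil$. A *type* $\tau$ specifies numbers of flips, deletions and insertions applied to a string of length $L_0$. The *ball* $B_\tau(v)$ is the set of $u\in\{0,1\}^{L_0}$ that can be turned into $v$ by edits of type $\tau$.

For each type, cover $\{0,1\}^{L_0}$ greedily, always choosing a ball with the most uncovered strings. The strings newly covered in one step form a *cell*, whose *level* is $\lceil\log|\text{cell}|\rceil$. Let $\mathcal U_{\tau,c}$ be the union of the cells of level $c$. All of it was uncovered when the first such cell was chosen. Hence
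$$|B_\tau(v)\cap\mathcal U_{\tau,c}|\le2^c\quad\text{for every }v.\tag{2}$$

**The sum of the levels.** Cut $x$ into pieces of length $L_0$. Fix edits turning $x$ into $\tilde x$, and assign each insertion to an adjacent piece. Piece $i$ then has an image $v_i$, a type $\tau_i$ and a level $c_i$. Call $(\tau_i,c_i)_i$ the *profile*.

Encode each integer in the profile by a self-delimiting code of logarithmic length. There are at most $n$ insertions, so by concavity the total length is at most $\beta n$, where $\beta=\Theta(\log L_0/L_0)=o(1)$. Thus there are at most $2^{\beta n+1}$ profiles.

The string $x$ belongs to the *class* $\prod_i\mathcal U_{\tau_i,c_i}$ of its profile. The classes of size less than $2^{(\alpha-2\beta)n}$ have total probability at most $2^{1-\beta n}$. Assume that $x$ lies in none of them.

The class of $x$ is partitioned into products of cells. Each product has at least $2^{\sum c_i-n/L_0}$ elements and is covered by a single string. So $\lceil2^{\alpha n-\sum c_i+n/L_0}\rceil$ strings suffice to cover $2^{(\alpha-2\beta)n}$ elements. By (1), and since $R>0$,
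$$\sum_ic_i\le(\alpha-R+o(1))n .$$

**The lists.** Let $w_{\omega(b)}$ be the last window that starts no later than the image of block $b$. The *description* of block $b$ gives the offset of that image in the window. For each piece of the block it then gives $(\tau_i,c_i)$ and the index of the piece in $B_{\tau_i}(v_i)\cap\mathcal U_{\tau_i,c_i}$. By (2), the index takes $c_i$ bits.

The type determines the length of $v_i$. So the description and the window determine the block whenever its image has length at most $L/\varepsilon$. Since $|\tilde x|\le2n$, this excludes at most $2\varepsilon N$ blocks.

Let $\mathcal L_r(w)$ contain the strings decoded from $w$ with descriptions shorter than $r$ bits. Exhaustive search computes it in time $2^{O(W)}=\mathrm{poly}(n)$.

The average description length is at most $(\alpha-R+o(1))L$. A uniform $r\in[(1-\varepsilon)L]$ exceeds a length $a$ with probability at least $1-a/L-\varepsilon$. The required fraction is therefore at least $1-\alpha+R-3\varepsilon-o(1)$. ∎

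### B. Capsules

Say that $w$ *explains* $(b,r)$ if $x_b\in\mathcal L_r(w)$. If the source is repetitive, one window may explain very many pairs. Alice sets such pairs aside.

If $\alpha<1$, she builds a *dictionary* as follows. While some $w\in\{0,1\}^W$ explains more than $\mu|\Omega|/N$ unmarked pairs, she adds $w$ to the dictionary and *marks* all pairs that it explains. The dictionary has at most $N/\mu$ words, and so at most $\varepsilon n/2$ bits. This is the only step that needs all of $x$. If $\alpha=1$, the dictionary is empty by definition and nothing is marked.

**Lemma 5.** *Let $m\ge\ell$. Except with negligible probability over $x$, any $m$ strings in $\{0,1\}^W$ together explain at most $\mu m|\Omega|/N$ unmarked pairs.*

*Proof.* For $\alpha<1$ this holds by construction. For $\alpha=1$ the blocks are uniform and independent. Fix the $m$ strings. A block lies in one of their lists $\mathcal L_{(1-\varepsilon)L}$ with probability at most $m2^{-\varepsilon L}$. The probability that at least $\mu m$ blocks do so is at most
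$$\binom N{\mu m}(m2^{-\varepsilon L})^{\mu m}\le(n2^{-\varepsilon L})^{\mu m}\le2^{-3Lm/\varepsilon}.$$
There are at most $2^{2Lm/\varepsilon}$ choices of the strings. ∎

For each $i\in[Q]$, Alice independently picks a uniform pair $(b_i,r_i)\in\Omega$ and a universal hash function $\phi_i$ with $r_i+\varepsilon L$ output bits. Let $u_i=x_{b_i}$. *Capsule* $i$ consists of $r_i$, $\phi_i$ and a *content*. If $(b_i,r_i)$ is marked, the content is $u_i$ and the capsule is *clear*. Otherwise the content is $\phi_i(u_i)$ and the capsule is *hashed*.

Fix a dishonest Bob. Let $\sigma$ be his stored string together with the dictionary. It is a function of $x$ with at most $2^{(\gamma+\varepsilon)n}$ values. Let $V$ consist of $\sigma$, all the $b_i$, and all the capsules.

Given $\sigma,r_i,\phi_i$, the content of capsule $i$ is a function of $u_i$. It has at most
$$2^{r_i+\varepsilon L}+N2^{r_i}\le2^{r_i+\varepsilon L+1}\tag{3}$$
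possible values.

The next lemma bounds what $V$ reveals. Its proof conditions on a few extra blocks to weaken correlations, in the spirit of [13], and then applies the decomposition into dense sources of [14], [15].

**Lemma 6.** *For each value of $V$, the possible values of $u=(u_1,\dots,u_Q)$ can be partitioned so that the following holds except with negligible probability. The part containing $u$ has an associated set $S\subseteq[Q]$ with $|S|\le(g-\varepsilon)Q$. Conditioned on $V$ and on this part, $u_S$ is constant, and*
$$H_\infty(u_{S'})\ge3|S'|\log n\quad\text{for all }S'\subseteq[Q]\setminus S.$$

*Proof.* Call $S$ *guessable* if the actual value of $u_S$ has probability at least $n^{-4Q}$ given $V$. Subsets of guessable sets are guessable. Steps 1–3 show that all guessable sets are small.

Let $P$ be the law of $X$ given $\sigma$. For $\mathcal H\subseteq[N]$ and $v\in\{0,1\}^L$, define
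$$\imath_b^{\mathcal H}(v)=\min\{L,\,-\log P(X_b=v\mid x_{\mathcal H})\},\qquad \Phi(\mathcal H)=\frac1N\sum_b\imath_b^{\mathcal H}(x_b).$$
Note that
$$\sum_v2^{-\imath_b^{\mathcal H}(v)}\le2.\tag{4}$$
For the actual $x$, choose $\mathcal H$ to minimize $\Phi(\mathcal H)+\zeta L|\mathcal H|/Q$. Then $|\mathcal H|\le Q/\zeta$, and adding at most $Q$ elements to $\mathcal H$ lowers $\Phi$ by at most $\zeta L$.

**Step 1: $\Phi(\mathcal H)$ is large.** Put $\rho=\alpha-\gamma-2\varepsilon$. By (4), each triple $(\sigma,\mathcal H,x_{\mathcal H})$ is consistent with at most $2^{\rho n+N}$ strings $x$ that have $\Phi(\mathcal H)\le\rho L$. There are at most $2^{(\gamma+\varepsilon)n+o(n)}$ triples. So $\Phi(\mathcal H)>\rho L$ except with probability $2^{-\varepsilon n+o(n)}$.

**Step 2: the sample is typical.** Fix such an $x$ and write $\imath_i=\imath_{b_i}^{\mathcal H}(u_i)$. By the chain rule,
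$$-\log P(u\mid x_{\mathcal H})\ge\sum_i\imath_{b_i}^{\mathcal H\cup\{b_1,\dots,b_{i-1}\}}(u_i).$$
Each term lies in $[0,L]$ and has conditional mean at least $\Phi(\mathcal H)-\zeta L$. Each $\imath_i$ has mean $\Phi(\mathcal H)$. By the Azuma and Hoeffding inequalities, except with probability $2^{-\Omega(Q)}$,
$$P(u\mid x_{\mathcal H})\le2^{-\sum_i\imath_i+3\zeta LQ}.\tag{5}$$

Call $i$ *safe* if $\imath_i\ge r_i+2\varepsilon L$. These events are independent, and each has probability at least $\rho-2\varepsilon-1/L$. So at least $(\rho-3\varepsilon)Q$ indices are safe, except with probability $2^{-\Omega(Q)}$.

**Step 3: few safe indices are guessable.** Fix $\sigma$, $\mathcal H$, $x_{\mathcal H}$ and all $(b_i,r_i,\phi_i)$. For a candidate sample $v=(v_1,\dots,v_Q)$, let $V(v)$ be the value of $V$ that it would produce. Define
$$\nu(v)=\sum_{S\subseteq[Q]}\Pr[u_S=v_S\mid V=V(v)]\ \prod_{i\notin S}2^{-\imath_{b_i}^{\mathcal H}(v_i)}\prod_{i\in S}2^{-(r_i+\varepsilon L+1)},$$
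where conditioning on an impossible value gives zero.

To sum over $v$, fix $S$ and the coordinates outside $S$, and group the values $v_S$ by the contents they produce. Within each group the conditional probabilities sum to at most one. By (3) and (4), $\sum_v\nu(v)\le4^Q$.

Suppose that some set of $\varepsilon Q$ safe indices is guessable. Since $n^{-4Q}\ge2^{-\zeta LQ}$, its term gives
$$\nu(u)\ge2^{-\sum_i\imath_i+\varepsilon^2LQ-Q-\zeta LQ}.$$
Together with (5), this implies
$$\nu(u)/P(u\mid x_{\mathcal H})\ge2^{4\zeta LQ-Q}.\tag{6}$$

Now consider any *fixed* set $\mathcal H$. Given $\sigma$, $x_{\mathcal H}$ and Alice's coins, the sample has law $P(\cdot\mid x_{\mathcal H})$. By Markov's inequality, (6) has probability at most $2^{3Q-4\zeta LQ}$. There are at most $n^{Q/\zeta}=2^{\zeta LQ}$ sets $\mathcal H$ of the permitted size. So (6) has negligible probability for the chosen set too.

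Hence, except with negligible probability, every guessable set has size at most $(1-\rho+4\varepsilon)Q=(g-\varepsilon)Q$.

**Step 4: the partition.** Fix $V$, and repeat the following while the unassigned values of $u$ have probability above $2^{-Q}$. Condition on those values. Choose an inclusion-maximal $S$ such that some value of $u_S$ has probability at least $n^{-3|S|}$; the empty set has this property. The unassigned strings with that value form a new part.

Maximality gives the min-entropy bound within the part. Given only $V$, the value of $u_S$ has probability at least $2^{-Q}n^{-3Q}\ge n^{-4Q}$, so $S$ is guessable. The strings left at the end form one exceptional part, of probability at most $2^{-Q}$. ∎

### C. Removing Multiplicities

Consider a set of *edges* $E\subseteq[k]\times[k]$ with at most $\Delta$ edges in each row. Rows will be segments of $\tilde x$, and columns will be keys. Reading a row reveals its edges. A *chain* is a set of edges in distinct columns whose row is a non-decreasing function of the column.

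We want to thin $E$ so that each column survives at most once in expectation, while keeping nearly as many edges as a longest chain has. Bob must choose the rows he reads before the broadcast, so adaptive algorithms for longest increasing subsequences [16] do not apply. Non-adaptive estimation of their length is studied in [17], [18]. Our task differs in that the surviving edges need not form a chain.

The procedure below simulates a multiplicative update of the expectation-maximization kind [19]. Its analysis telescopes as in Arimoto's convergence proof [20].

**Lemma 7.** *For large $k$ there is a randomized procedure $\mathsf{Keep}(p,j)$ that reads $\mathrm{polylog}(k)$ rows, determined by $p$ and its coins alone. For every such $E$, its probability $A(e)$ of accepting an edge $e$ satisfies:*

1. *$\sum_pA(p,j)\le1$ for every column $j$;*
2. *$\sum_{e\in E}A(e)\ge|\mathcal P|-\varepsilon k$ for every chain $\mathcal P\subseteq E$.*

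*Proof.* Let $D=\log k$ and $\eta=\varepsilon/4$. Let $B$ be the least power of two that is at least $2D/\eta$. Choose a constant $T$ with $(\varepsilon/(2\Delta))^{1/T}\ge1-\eta$.

For an edge $e=(p,j)$, define two nested families of dyadic intervals:

- for $0\le i\le D$, the row interval $I_i\ni p$ has length $k/2^i$;
- for $0\le i<D$, the column interval $C_i\ni j$ has length $\max\{1,k/(2^iB)\}$.

Put $C_{-1}=[k]$. Note that $I_D\times C_{D-1}=\{e\}$.

**The procedure.** $\mathsf{Keep}_0$ accepts every edge. $\mathsf{Keep}_{t+1}(e)$ makes $D^3$ independent attempts at each depth $i<D$. An attempt picks a uniform row $p'\in I_i$ and a uniform $o\in[\Delta]$. It succeeds if row $p'$ has an $o$-th edge $e'$, the column of $e'$ lies in $C_i$, and $\mathsf{Keep}_t(e')$ accepts. The edge $e$ is accepted if, at every depth $i$, some attempt succeeds and the first successful one has $p'\in I_{i+1}$.

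Finally, $\mathsf{Keep}$ runs $\mathsf{Keep}_t$ for a uniform $t\in[T]$. The rows for all potential recursive calls can be drawn in advance. There are at most $(1+D^4)^T$ of them.

Let $A_t(e)$ be the acceptance probability of $\mathsf{Keep}_t$, and extend $A_t$ additively to sets. Let $\Theta_t(e)$ be the probability that $\mathsf{Keep}_{t+1}(e)$ has a successful attempt at every depth. With $0/0=0$,
$$A_{t+1}(e)=\Theta_t(e)\prod_{i=0}^{D-1}\frac{A_t(I_{i+1}\times C_i)}{A_t(I_i\times C_i)}.\tag{7}$$

**Property 1.** For a fixed column, the product in (7) is the probability that a random descent of the tree of row intervals ends at $p$. Its sum over $p$ is at most one.

**Property 2.** We may assume $|\mathcal P|\ge\varepsilon k$. When $A_t(e)>0$, shifting the numerators in (7) by one position gives
$$A_{t+1}(e)=\frac{\Theta_t(e)\,A_t(e)}{A_t(E)\,\nu_t(e)},\qquad\text{where }\ \nu_t(e)=\prod_{i=0}^{D-1}\frac{A_t(I_i\times C_i)}{A_t(I_i\times C_{i-1})}.\tag{8}$$

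Call a column interval of depth $i$ *split* if its chain edges do not all lie in one row interval of depth $i+1$. By monotonicity, at most $2^{i+1}$ intervals of depth $i$ are split, and none of them has length one. Deleting the chain edges in all split intervals therefore costs at most $2Dk/B\le\eta k$ edges. Let $\mathcal P_0$ be what remains.

On $\mathcal P_0$, the interval $I_i$ is determined by $C_{i-1}$. Thus $\nu_t(e)$ is the probability that one random descent of the tree of *column* intervals ends at the column of $e$. Therefore
$$\sum_{e\in\mathcal P_0:\,A_t(e)>0}\nu_t(e)\le1.\tag{9}$$

Next we find sets $\mathcal P_0\supseteq\dots\supseteq\mathcal P_{T+1}$ and constants $a_t>0$ such that $A_t\ge a_t$ on $\mathcal P_t$ and $\Theta_t=1-o(1)$ on $\mathcal P_{t+1}$. Put $a_0=1$ and $\eta'=\eta/(2T+2)$. Obtain $\mathcal P_{t+1}$ from $\mathcal P_t$ by deleting:

- the edges with $\nu_t(e)>1/(\eta'k)$, of which there are at most $\eta'k$ by (9);
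- the edges for which some $C_i$ with $0\le i<D$ contains fewer than $\eta'|C_i|/D$ edges of $\mathcal P_t$, of which there are also at most $\eta'k$.

For a remaining edge, all edges of $\mathcal P_t$ with column in $C_i$ have their row in $I_i$. Each attempt therefore succeeds with probability at least
$$\frac{a_t\eta'|C_i|}{D\Delta|I_i|}\ge\frac{a_t\eta'}{D\Delta B}=\Omega(D^{-2}).$$
So $\Theta_t(e)\ge1-D2^{-\Omega(D)}$. Since $A_t(E)\le\Delta k$, equation (8) lets us take $a_{t+1}=a_t\eta'/(2\Delta)$.

Let $\mathcal P^*=\mathcal P_{T+1}$. Then $|\mathcal P^*|\ge|\mathcal P|-2\eta k\ge\varepsilon k/2$. For $e\in\mathcal P^*$, iterating (8) gives
$$1\ge A_{T+1}(e)=\prod_{t=0}^T\frac{1-o(1)}{A_t(E)\,\nu_t(e)}.$$
Take geometric means over $\mathcal P^*$. By (9), the geometric mean of each $\nu_t$ is at most $1/|\mathcal P^*|$. Hence
$$\prod_{t=0}^TA_t(E)\ge(1-o(1))\,|\mathcal P^*|^{T+1}.$$
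Using $A_0(E)\le\Delta k$ and the inequality of arithmetic and geometric means,
$$\frac1T\sum_{t=1}^TA_t(E)\ge(1-o(1))\,|\mathcal P^*|\left(\frac{\varepsilon}{2\Delta}\right)^{1/T}\ge|\mathcal P|-\varepsilon k.\qquad∎$$

### D. The Erasure Protocol

Alice has keys $z_1,\dots,z_k\in\{0,1\}^\lambda$. Bob wants $s$ samples, where $\ell\le s=O(\ell^3)$. Each key is secret-shared among $K$ neighbouring capsules, with a random threshold.

Let $q$ be the least power of two that is at least $2K$. Divide the windows into $\varepsilon k$ *rows* of $m=2N/(\varepsilon k)$ consecutive windows, and add empty rows to make $k$ in all. A row occupies $O(\sqrt n)$ bits of $\tilde x$.

**Transmission phase:**

1. Alice records $u_1,\dots,u_Q$ and which of their pairs are marked.
2. Bob draws the coins for $s(\Delta+1)/(d+\varepsilon)$ independent trials, described below. He records every row that they might read.

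**Alice's message:**

1. She sorts the capsules by $b_i$ and cuts them into $k$ consecutive *groups* of $K$.
2. For each group $j$ she picks a uniform $t_j\in[K]$. She picks a random polynomial $f_j$ over $\mathbb F_q$ of degree less than $t_j+2\lambda$, whose values at $\lambda$ fixed points are the bits of $z_j$. Its values at $K$ other fixed points are the *shares*, one for each capsule of the group.
3. For each capsule $i$ she picks a uniform binary $\log q\times L$ matrix $M_i$, and masks the share by adding $M_iu_i$.
4. She sends the sorted capsules, the $t_j$, the $M_i$ and the masked shares.

**Bob's decoding:**

1. A row *opens* a hashed capsule $i$ if, for one of its windows $w$, some $u\in\mathcal L_{r_i}(w)$ has the announced hash value. The first such $u$ is used to unmask the share.
2. Group $j$ is *public* if it has at least $t_j+\varepsilon K$ clear capsules.
3. For a non-public group $j$, the pair $(p,j)$ is an edge if at least $t_j+2\varepsilon K$ capsules of the group are clear or opened by row $p$. Only the first $\Delta$ edges of each row are retained.
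4. A *trial* picks uniform $p\in[k]$ and $o\in\{0,\dots,\Delta\}$. If $o=0$ and group $p$ is public, it returns $J=p$. If $o\ge1$, row $p$ has an $o$-th edge $(p,j)$, and $\mathsf{Keep}(p,j)$ accepts, it returns $J=j$. Otherwise it fails.
5. A successful trial also returns the key $Z$ decoded from the shares counted in step 2 or 3. If decoding fails, $Z=0$.
6. Bob outputs the first $s$ returned pairs $(J,Z)$. He aborts if there are fewer, or if Alice's message is malformed.

**Proposition 8.** *The protocol has the following properties.*

*(a) If both parties are honest, then except with negligible probability Bob does not abort and every sample has $Z=z_J$.*

*(b) Fix any $\tilde x$ and any message from Alice. Either Bob aborts except with negligible probability, or, conditioned on not aborting, his samples are independent and identically distributed with $\Pr[J=j]\le1/(dk)$ for all $j$.*

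*(c) For every dishonest Bob there is a simulator that chooses $G\subseteq[k]$ with $|G|\le gk$, receives $z_G$, and outputs a view negligibly close to the real one, for all keys.*

*Proof.* **Part (b).** By Lemma 7, a trial returns $j$ with probability $\pi_j/(k(\Delta+1))$ for some $\pi_j\le1$. If $\sum_j\pi_j<dk$, then Bob aborts except with negligible probability, by Hoeffding's inequality. Otherwise, condition on which trials succeed. Their outputs are independent and identically distributed, and $\Pr[J=j]=\pi_j/\sum_{j'}\pi_{j'}\le1/(dk)$.

**Part (a).** Fix $x$ as in Lemmas 4 and 5, and fix $\tilde x$. Each of the following claims fails with negligible probability.

*Decoding is correct.* Call capsule $i$ *faulty* if some window of $\tilde x$ has in its list $\mathcal L_{r_i}$ a string $u\ne u_i$ with $\phi_i(u)=\phi_i(u_i)$. These events are independent, with probability at most $2N2^{-\varepsilon L}\le1/n$. So at most $\ell$ capsules are faulty. Every decoding uses at least $t_j+4\lambda$ shares, of which at most $\ell\le\lambda$ are wrong.

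*No edge is discarded.* By Lemma 5, a capsule is hashed, non-faulty and opened by a given row with probability at most $\mu m/N$. The expected number of such capsules is at most $2\mu K/\varepsilon$. By the Chernoff bound, every row opens at most $4\mu K/\varepsilon$ capsules, including the faulty ones. Each of its edges needs more than $\varepsilon K$ of them. So it has at most $\Delta$ edges.

*There is a long chain.* Call capsule $i$ *aligned* if $w_{\omega(b_i)}$ explains $(b_i,r_i)$. By Lemma 4 and Hoeffding's inequality, at least $(1-\alpha+R-5\varepsilon)Q$ capsules are aligned.

A group with $a_j$ aligned capsules satisfies $a_j\ge t_j+2\varepsilon K$ with probability at least $a_j/K-2\varepsilon$ over $t_j$. So at least $(1-\alpha+R-8\varepsilon)k$ groups satisfy it.

Since $\omega$ is non-decreasing, all but $\varepsilon k$ groups have all their windows $w_{\omega(b_i)}$ in a single row $p(j)$. Moreover $p(j)$ is non-decreasing. A group with both properties is public or gives the edge $(p(j),j)$, and these edges form a chain.

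Lemma 7 now gives
$$\sum_j\pi_j\ge(1-\alpha+R-10\varepsilon)k=(d+2\varepsilon)k.$$
So Bob aborts with negligible probability.

**Part (c).** The simulator generates $x$, $V$ and the $t_j$ as in the real execution. It finds the part and the set $S$ of Lemma 6, and lets
$$G=\{j:\text{group }j\text{ contains at least }t_j\text{ elements of }S\}.$$
The expected size of $G$ is $|S|/K\le(g-\varepsilon)k$. So $|G|\le gk$ except with negligible probability; in the exceptional cases the simulator gives up. It then completes Alice's message, using the true keys in $G$ and zero keys elsewhere.

Fix $V$, the part and the $t_j$. For given matrices, the masks $M_iu_i$ with $i\in S$ are constant. Let $\kappa$ be the joint law of the other masks. Expand $\kappa$ in additive characters and write $\kappa=\kappa_{\rm low}+\kappa_{\rm high}$, where $\kappa_{\rm low}$ collects the characters that involve at most $\ell$ capsules.

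The signed measure $\kappa_{\rm low}$ is a linear combination of distributions in which at most $\ell$ masks are fixed and the others are uniform and independent. Under such a distribution, fewer than $t_j+\ell$ shares are visible in any group $j\notin G$. These shares are independent of $z_j$. By linearity, $\kappa_{\rm low}$ contributes equally to the real and the simulated message.

Consider a character that involves exactly the capsules in $S'$. Composed with the random matrices, it is a uniformly random parity of $u_{S'}$. The expected square of its Fourier coefficient is therefore the collision probability of $u_{S'}$, which is at most $n^{-3|S'|}$. At most $(Qq)^a\le n^a$ characters involve $a$ capsules. By Cauchy–Schwarz and Parseval,
$$\mathbb E\,\|\kappa_{\rm high}\|_1\le\Big(\sum_{a>\ell}n^{-2a}\Big)^{1/2}.$$
This is negligible, and it bounds the distance between the two messages. ∎

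## V. Commitment Protocol

Alice uses shares of her value as the keys, and Bob later checks the shares he received. Let $\theta=(g+d)/2$, and regard keys as elements of $\mathbb F=\mathbb F_{2^\lambda}$. Identify $[k]$ with $k$ points of $\mathbb F$, and fix $(\theta-g)k$ further points. The committed value is $v\in\mathbb F^{(\theta-g)k}$.

**Transmission phase:** As in Section IV, with $s=\ell$.

**Commit phase:** Alice picks a random polynomial $f$ of degree less than $\theta k$ that takes the values $v$ at the further points. She sends the message of the erasure protocol with $z_j=f(j)$.

**Open phase:** Alice sends $f$. Bob accepts the value it encodes if he has not aborted, $\deg f<\theta k$, and $Z=f(J)$ for all his samples.

**Theorem 9.** *If $\gamma<R$, this commitment protocol has negligible error.*

*Proof.* **Correctness.** This is Proposition 8(a).

**Hiding.** By Proposition 8(c), Bob's view can be simulated from at most $gk$ values $f(j)$. These are independent of $v$.

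**Binding.** By Proposition 8(b), we may assume that the samples are independent with $\Pr[J=j]\le1/(dk)$. Let $a(f)=\Pr[Z=f(J)]$, which is determined by Alice's view. Distinct admissible polynomials agree at fewer than $\theta k$ points, so
$$a(f)+a(f')\le1+\theta/d.$$
At most one polynomial therefore has $a(f)>(1+\theta/d)/2$. Let $v^*$ be its value, or any value if there is none. Every other polynomial is accepted with probability at most $((1+\theta/d)/2)^\ell$. ∎

## VI. Oblivious Transfer Protocol

Bob pairs each of $\ell$ received indices with a random decoy. With probability at least $d$, Alice cannot tell the two apart. With probability at most $g$, a dishonest Bob knows the key of the decoy. This is a weak OT in the sense of [21], and we combine the pairs with a random linear code, as in [22]. To force the decoys to be random, we first need commitments from Bob to Alice.

Keep $\theta=(g+d)/2$ and let $\eta=(d-g)/6$. Identify $[k]$ with $\mathbb Z_k$. Alice chooses uniform keys. Each $z_j$ contains an $\ell$-bit *tag* and disjoint $\ell$-bit *pads* $z_j[i,b]$, for $i\in[\ell]$ and $b\in\{0,1\}$.

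**Bob's commitments.** We use the two rounds of hashing of [21], which also appear in [9]. Choose $w=O(\ell^2)$ with $w\log(d/g)\ge\ell^2+5\ell+1$, and let $a=\lceil w\log(gk)\rceil$. To commit to a string $y$ of at most $\ell^2$ bits, Bob takes $w$ fresh samples, with index vector $\mathbf J$.

1. Alice sends a random $(a+\ell)$-wise independent function $\psi_1$ with $a$ output bits. Bob returns $\psi_1(\mathbf J)$.
2. Alice sends a random universal hash function $\psi_2$ with $\ell$ output bits. Bob returns $\psi_2(\mathbf J)$, a fresh universal hash function $\psi$, and $y\oplus\psi(\mathbf J)$.

To open, he sends $\mathbf J$ and the corresponding tags. Alice checks the tags and both hash values.

**Transmission phase:** As in Section IV, with $s=(\ell+1)w+\ell$.

**Setup phase:**

1. The parties run the erasure protocol.
2. Bob commits, separately and in parallel, to uniform $y_1,\dots,y_\ell\in\mathbb Z_k$ and to a uniform binary $\theta\ell\times\ell$ matrix $H'$.
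3. Alice sends uniform $y_1',\dots,y_\ell'\in\mathbb Z_k$. The $i$-th decoy is $D_i=y_i+y_i'$.
4. For each $i$, Bob takes a fresh sample $(J_i,Z_i)$ and a uniform bit $c_i$. He sends the pair $(F_{i,0},F_{i,1})$ with $F_{i,c_i}=J_i$ and $F_{i,1-c_i}=D_i$.
5. Alice sends a uniform set $T\subseteq[\ell]$ of size $\eta\ell$ and a uniform matrix $H''$. Bob checks the size of $T$, and opens $H'$ and the $y_i$ with $i\in T$. Alice aborts unless the openings are valid and each tested pair contains its decoy.
6. Let $H=H'+H''$, $\mathbf c=(c_1,\dots,c_\ell)$ and $\mathbf e=(1,0,\dots,0)$. Bob sends $\mathbf p=H\mathbf c+c\,\mathbf e$, computed over $\mathbb F_2$.

**Transfer phase:** We describe the transfer of bits $s_0,s_1$. For strings it is repeated in parallel, with fresh coins and fresh pad bits.

1. Alice picks a uniform $\mathbf v\in\mathbb F_2^{\theta\ell}$ with $v_1=s_0+s_1$. She picks uniform bits $\beta_1,\dots,\beta_\ell$ with sum $s_0+\langle\mathbf v,\mathbf p\rangle$.
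2. Let $H_i$ be the $i$-th column of $H$. For all $i$ and $b$, she sends $\beta_i+b\langle\mathbf v,H_i\rangle$ masked with a bit of $z_{F_{i,b}}[i,b]$.
3. Bob unmasks the entries with $b=c_i$ and outputs their sum.

**Theorem 10.** *If $\gamma<R$, this OT protocol has negligible error.*

*Proof.* **Correctness.** By Proposition 8(a), Bob has the right tags and pads. His output is
$$s_0+\langle\mathbf v,\mathbf p\rangle+\langle\mathbf v,H\mathbf c\rangle=s_0+cv_1=s_c.$$

**Security for Bob.** An abort in step 1 is independent of $c$. By Proposition 8(b), we may assume that the samples are independent and that each index has a law $\pi\le1/(dk)$.

Each vector $\mathbf J$ has min-entropy at least $w\log(dk)$, and its two hash values reveal $a+\ell$ bits. By leftover hashing, its mask $\psi(\mathbf J)$ is $2^{-2\ell}$-close to uniform given all hash functions, all values of $\psi_1$ and $\psi_2$, and all other samples.

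Consider a hybrid in which all these masks are uniform. To open a set of commitments in the hybrid, Bob draws their samples from the real conditional distribution, given the hash functions, the values of $\psi_1$ and $\psi_2$, and the masks being opened. On the event that Alice chooses a particular $T$, the hybrid and the real execution differ by at most $(\ell+1)2^{-2\ell}$. Summing over the at most $2^\ell$ sets $T$ gives a negligible distance.

In the hybrid the decoys are uniform and independent of Alice's earlier view. Let $U$ be the uniform law on $[k]$. Pair $i$ has law $\pi\times U$ if $c_i=0$, and $U\times\pi$ if $c_i=1$. Since $d\pi\le U$, both laws dominate $d\,(\pi\times\pi)$. We may therefore generate each pair, independently with probability $d$, from $\pi\times\pi$ without using $c_i$.

Let $\mathcal E$ be the set of pairs generated in this way. Except with negligible probability, $|\mathcal E|\ge(d-\eta)\ell$. In that case $|\mathcal E\setminus T|\ge(\theta+\eta)\ell$, however Alice chooses $T$. The bits $c_i$ with $i\in\mathcal E\setminus T$ are uniform given $\mathcal E$, the other bits $c_i$, and her view before step 6.

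The matrix $H$ is uniform and independent of $(\mathcal E,T)$, because $H'$ is hidden when she chooses $T$ and $H''$. Its columns in $\mathcal E\setminus T$ span $\mathbb F_2^{\theta\ell}$ except with probability $2^{-\eta\ell}$. When they do, $\mathbf p$ is uniform for either value of $c$.

**Security for Alice.** By Proposition 8(c), we may assume that Bob chooses a set $G$ with $|G|\le gk$ and learns only $z_G$.

*The commitments bind.* An opening with an index outside $G$ requires guessing a uniform tag. Since $|G^w|\le2^a$, the probability that some value of $\psi_1$ has $a+\ell$ preimages in $G^w$ is at most $2^a/(a+\ell)!\le2^{1-\ell}$. Otherwise each of Bob's first replies leaves fewer than $a+\ell$ candidates. The function $\psi_2$ separates them except with probability $(a+\ell)^22^{-\ell}$.

Thus, up to negligible error, each commitment can be opened to at most one value, fixed in step 2. Define $y_i$, $H'$ and $D_i$ from these values, using zero where there is none.

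*Few pairs are fully known.* The decoys are uniform and independent, so at most $(g+\eta)\ell$ of them lie in $G$, except with negligible probability. If more than $\eta\ell$ pairs omit their decoy, the test passes with probability at most $(1-\eta)^{\eta\ell}$. We may therefore assume that the set $\mathcal K$ of pairs with both members in $G$ has
$$|\mathcal K|\le(g+2\eta)\ell=(\theta-\eta)\ell.$$

Let $\mathcal W$ be the span of the columns $H_i$ with $i\in\mathcal K$. Because $H''$ is fresh, $H$ is uniform and independent of $\mathcal K$. So $\mathbf e\notin\mathcal W$ except with probability $2^{-\eta\ell}$.

*One input stays hidden.* For $i\notin\mathcal K$, choose $c_i^*$ with $F_{i,1-c_i^*}\notin G$. For $i\in\mathcal K$, put $c_i^*=0$. Pads of keys outside $G$ are uniform and independent of the setup. So the transfer reveals at most the bits $\beta_i+c_i^*\langle\mathbf v,H_i\rangle$ and the restriction of $\langle\mathbf v,\cdot\rangle$ to $\mathcal W$.

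The restriction is independent of the inputs, since $\mathbf e\notin\mathcal W$. The bits are uniform subject to their sum being $s_0+\langle\mathbf v,\mathbf p^*\rangle$, where $\mathbf p^*=\mathbf p+H\mathbf c^*$. There are two cases.

- If $\mathbf p^*\in\mathcal W+I\mathbf e$ for some bit $I$, the sum equals $s_I$ plus a bit determined by the restriction.
- Otherwise the sum is uniform and independent of both the inputs and the restriction. Put $I=0$.

In both cases $I$ is determined by the setup, and the distribution of Bob's view depends only on $s_I$. The simulator runs the setup, computes $I$, requests $s_I$, and performs the transfer with the other input set to zero. ∎

Alice retains $O(QL)$ bits of the source. Bob records $s\cdot\mathrm{polylog}(n)$ rows of $O(\sqrt n)$ bits each. The messages have total length $(Q+\ell^5)\,\mathrm{polylog}(n)$, and all honest computations take polynomial time. This completes the proof of Theorem 1.

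## VII. The Threshold

### A. Impossibility

Above $R$, the errors can leave Bob with a string that he is able to store completely. The classical attacks on protocols over a noiseless channel then apply.

*Proof of Theorem 2.* For infinitely many $n$ we have $\Gamma_n+1\le2^{\gamma n}$. Take a set $\mathcal Y$ of size $\Gamma_n$, and a set $\mathcal U$ of $\lceil2^{\alpha n-1}\rceil$ strings that it covers. Let $X$ be uniform on a superset of $\mathcal U$ of size $\lceil2^{\alpha n}\rceil$.

If $x\in\mathcal U$, the adversary delivers some $\tilde x\in\mathcal Y$. Otherwise it delivers $x$. A dishonest Bob stores $\tilde x$ in the first case and quits in the second.

Suppose a protocol has error $\xi<1/16$. Condition on $x\in\mathcal U$, which has probability at least $1/2$. Given $\tilde x$ and the transcript $\tau$, the parties' states are independent. Moreover, the conditional law of Bob's state does not depend on Alice's input.

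**Commitment.** By hiding, the laws of $(\tilde x,\tau)$ for two values $v_0,v_1$ are $2\xi$-close. Alice commits honestly to $v_0$, which she can open with probability at least $1-2\xi$. Alternatively, she can resample her state given $(\tilde x,\tau)$ and input $v_1$, and open $v_1$ with probability at least $1-4\xi$. At least one of the two values differs from $v^*$. Hence $\frac12(1-6\xi)\le2\xi$, a contradiction.

**OT.** In a run with $c=1$, anyone who knows $(\tilde x,\tau)$ can resample Bob's output and obtain $s_1$ with probability at least $1-2\xi$. Alice knows $(\tilde x,\tau)$. By security for Bob, the same procedure therefore succeeds with probability at least $1-4\xi$ in a run with $c=0$. So Bob learns both inputs with probability at least $1-6\xi$.

For uniform inputs, a simulator that does not quit guesses both with probability at most $1/2$. Hence $\frac12(\frac12-6\xi)\le\xi$, again a contradiction. ∎

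### B. Evaluating the Threshold

*Proof of Theorem 3.* Given $y$, the insertions can be undone in at most $\sum_{i\le\delta_{\rm i}n}\binom{(1+\delta_{\rm i})n}{i}$ ways. By the supersequence count, the deletions can then be undone in at most $2^{h(\delta_{\rm d})n}$ ways. The flips can be undone in at most $2^{h(\delta_{\rm f})n}$ ways. Dividing $2^{\alpha n-1}$ by the product gives the lower bound on $R$.

For the upper bound, the case $\delta=0$ is immediate, so fix $0<\delta'<\delta$. It suffices to find a random string $Y$ such that
$$\Pr[x\to Y]\ge\pi:=2^{-(1-h(\delta'))n-o(n)}$$
for at least three quarters of all $x$. Indeed, $\lceil4\cdot2^{(\alpha-1)n}/\pi\rceil$ independent copies of $Y$ then cover at least $\frac34(1-e^{-4})2^{\alpha n}\ge2^{\alpha n-1}$ strings in expectation. This gives $R\le\max\{0,\alpha-h(\delta')\}$, and we let $\delta'\to\delta$.

For flips, a uniform $Y$ works. For deletions we use a Markov chain, as is done for coding problems in [23], [24]. Let $Z$ be an infinite binary sequence that starts uniformly and repeats its last symbol with probability $1/(2(1-\delta'))$. Let $Y$ be its first $\lceil(1-\delta)n\rceil$ symbols.

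Generate $n$ bits $X'$ from $Z$ as follows. At each step, with probability $\delta'$, output the complement of the first unread symbol of $Z$. Otherwise output that symbol and mark it as read.

Suppose that the first unread symbol is uniform given the previous outputs. Then the next output is uniform and independent of the kind of step taken. After the step, the first unread symbol equals that output with probability $(1-\delta')/(2(1-\delta'))=1/2$, so it is again uniform. By induction, $X'$ is uniform.

Given $Z$, the value of $X'$ determines which steps were complemented. With probability $1-o(1)$ their number is $\delta'n\pm n^{2/3}$; call this outcome typical. In a typical outcome $X'\to Y$, and the value of $X'$ has probability at most $2^{-h(\delta')n+o(n)}$ given $Z$. So for at least three quarters of all $x$,
$$2^{-n-1}\le\Pr[X'=x,\ \text{typical}]\le\Pr[x\to Y]\;2^{-h(\delta')n+o(n)}.\qquad∎$$

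## VIII. Discussion

Take a uniform public string and a Bob who can store half of it, as in the numerical examples of [9]. Our protocols tolerate the adversarial deletion of any fraction of the bits below $h^{-1}(1/2)\approx0.11$, and no protocol tolerates a fraction above it. They also tolerate $2.4\%$ flips, $2.4\%$ deletions and $2.4\%$ insertions at the same time. For comparison, the OT protocol of [9] tolerates about $5.5\%$ flips with these parameters and requires perfect synchronization.

The results are asymptotic. The exponents in the running time and in the polylogarithmic factors are large, and they grow as $\gamma$ approaches $R$. The exact value of $R$ is not needed to run the protocols: any lower bound on it that exceeds $\gamma$ can take its place.

## IX. Conclusion

When the memory bound is on Bob, commitment and OT survive a constant rate of adversarial insertions and deletions. They do so up to the point at which the errors let him store what he receives. Three questions remain open.

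- Can honest Alice work in one pass with about $\sqrt n$ memory for every source of min-entropy $\alpha n$? We obtain this only for the uniform source.
- Does $R$ have a closed form for insertions, or for mixtures of edits?
- What is the threshold under these errors when the memory bound is placed on Alice?
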